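# A short proof of the Nemhauser–Vance theorem on lifted cover facets with GUB constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nemhauser and Vance characterized the facets of the 0–1 knapsack polytope with nonoverlapping generalized upper bound constraints that are lifted from a minimal cover with integer coefficients. These facets correspond to the maximal sets of an explicit independence system. We give a short, self-contained proof. Validity follows from one chain of inequalities, and two explicit families of feasible points give the rest. No lifting problem is solved and no earlier result on lifting is used.

*Keywords:* Cover facets; Knapsack polytope; GUB constraints

## 1. Introduction

Lifted cover inequalities are a standard source of cutting planes for 0–1 programs, and they can be strengthened when the variables also satisfy *generalized upper bound* (GUB) constraints. For nonoverlapping GUBs, Nemhauser and Vance [6, Theorem 1] determined which integer liftings of a minimal cover inequality define facets. The purpose of this note is to give a simpler proof of their theorem.

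Let $N=\{1,\dots,n\}$ be partitioned into sets $S_l$, $l\in L$, called GUBs, and let $0<a_j\le b$ for all $j\in N$. The data need not be integers. Let $P$ be the convex hull of the solutions of

$$\sum_{j\in N}a_jx_j\le b,\qquad \sum_{j\in S_l}x_j\le 1\quad\forall l\in L,\qquad x\in\{0,1\}^N.$$

Since $P$ contains the origin and the unit vectors, it has dimension $n$.

Write $a(T)=\sum_{j\in T}a_j$. Call $T\subseteq N$ *admissible* if it has at most one member in each GUB. A *minimal cover* is an admissible set $C$ with $a(C)>b$ and $a(C)-a_i\le b$ for all $i\in C$. Put $r=|C|$ and $\bar C=N\setminus C$, and note that $r\ge2$. As in [6], a *lifted cover inequality* (LCI) has the form

$$\sum_{j\in C}x_j+\sum_{j\in\bar C}\alpha_jx_j\le r-1, \tag{1}$$

with nonnegative integers $\alpha_j$.

Without GUBs, Balas [1] and Balas and Zemel [2] located each coefficient of a facet-defining LCI to within one. The latter paper also identifies the facets lifted from $C$, including those with fractional coefficients, with vertices of an auxiliary polyhedron. Another approach produces valid liftings from superadditive functions [3, 5, 8]. Sequential and simultaneous lifting in the presence of GUBs are studied by Sherali and Lee [9]. Hojny and Roy [4] use the GUB-free case of the Nemhauser–Vance theorem for exact separation.

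The only earlier proof of the theorem that we know is the one in [6]. It evaluates the optimal value function of a restricted knapsack problem, and uses it to bound sums of coefficients over dependent and independent sets. Three further steps are left implicit there: validity at points that use variables outside the cover and the independent set, the extension of the Balas–Zemel bounds to GUBs, and the dimension of the face.

The proof below needs no value function, no sequential lifting and no prior bounds on the coefficients. We describe a feasible point by the members of $C$ that it omits. One estimate of their weight then proves validity at all points at once. Two families of points serve both directions of the theorem: they bound the coefficients of every valid LCI, and they supply the tight points of each facet.

The ingredients have precedents. The estimate adapts the classical subadditivity argument for the inequality of Balas [1]. Our second family is the greedy solution of [6], seen through its complement in $C$. The interpretation of lifting in terms of discarded cover items appears, for example, in [8], and triangular systems of tight points are standard in lifting [2, 7]. Our contribution is to combine these ideas into a direct proof.

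Section 2 contains the theorem, its proof and the corollary for the ordinary knapsack polytope. Section 3 gives examples.

## 2. Lifted cover facets with nonoverlapping GUB constraints

We use the notation of [6]. Let $C=\{j_1,\dots,j_r\}$ with $a_{j_1}\ge\dots\ge a_{j_r}$, and read $a_{j_h}$ as $0$ for $h>r$. For $h\ge 0$ let $\mu_h=\sum_{i=1}^h a_{j_i}$, and let $\lambda=a(C)-b>0$. Thus any $h$ or fewer members of $C$ weigh at most $\mu_h$ in total. By minimality, every member of $C$ weighs at least $\lambda$.

For $j\in\bar C$, define $\beta_j\in\{0,\dots,r-1\}$ by $\mu_{\beta_j}\le a_j<\mu_{\beta_j+1}$. For admissible $Q\subseteq\bar C$, put $\beta(Q)=\sum_{j\in Q}(\beta_j+1)$, and let $C_1(Q)$ consist of the members of $C$ that share a GUB with a member of $Q$. Then $|C_1(Q)|\le|Q|\le\beta(Q)$.

The set $C_2(Q)$ of [6] is the solution of

$$C_2(Q)=\{i\in C_1(Q): a_i\le a_{j_{\beta(Q)+1-|C_2(Q)|}}\} \tag{2}$$

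found by scanning $C_1(Q)$ from lightest to heaviest. Explicitly, the $k$th item is accepted if it weighs at most $a_{j_{\beta(Q)+1-k}}$, and the scan stops at the first rejection. The accepted items satisfy (2) because both lists are sorted.

A set $S\subseteq\bar C$ is *independent* if every nonempty admissible $Q\subseteq S$ satisfies

$$a(Q)>\mu_{\beta(Q)-|C_2(Q)|}+a(C_2(Q))-\lambda. \tag{3}$$

Since $\lambda>0$, (3) also holds for $Q=\emptyset$. Define $\alpha^S_j=\beta_j+1$ for $j\in S$ and $\alpha^S_j=\beta_j$ for $j\in\bar C\setminus S$.

To see what (3) means, write the support of a 0–1 point as $T\cup(C\setminus D)$, where $T\subseteq\bar C$ is brought in and $D\subseteq C$ is discarded. The point is feasible exactly when

$$T\text{ is admissible},\qquad C_1(T)\subseteq D,\qquad a(D)\ge a(T)+\lambda. \tag{4}$$

We then call $(T,D)$ an *exchange*. With $\alpha(T)=\sum_{j\in T}\alpha_j$, inequality (1) at this point reads

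$$\alpha(T)\le|D|-1. \tag{5}$$

As the proof will show, (3) says that $Q$ cannot be brought in by discarding at most $\beta(Q)$ items.

**Theorem 1** (Nemhauser and Vance [6]). *Let $C$ be a minimal cover. The inequality (1), with nonnegative integer coefficients $\alpha_j$, defines a facet of $P$ if and only if $\alpha=\alpha^S$ for a maximal independent set $S$.*

**Proof.** We establish three facts and then read off both directions.

(a) *If $S$ is independent, then (1) is valid for $\alpha=\alpha^S$.*

Suppose that an exchange $(T,D)$ violates (5), and put $Q=T\cap S$. Then $|D|\le\beta(Q)+\sum_{j\in T\setminus Q}\beta_j$ and $C_2(Q)\subseteq C_1(T)\subseteq D$. So $D$ splits into $C_2(Q)$, a part with at most $\beta(Q)-|C_2(Q)|$ members, and a part with at most $\beta_j$ members for each $j\in T\setminus Q$. By (3) and $\mu_{\beta_j}\le a_j$,

$$a(D)\le a(C_2(Q))+\mu_{\beta(Q)-|C_2(Q)|}+\sum_{j\in T\setminus Q}\mu_{\beta_j}<a(Q)+\lambda+a(T\setminus Q),$$

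which contradicts (4).

(b) *For each $j\in\bar C$ there is an exchange $(\{j\},D)$ with $|D|\le\beta_j+2$.*

If $\beta_j=r-1$, take $D=C$. Otherwise let $D$ consist of $j_1,\dots,j_{\beta_j+1}$ and one more member of $C$, chosen so that $D$ contains $C_1(\{j\})$, which has at most one element. Then $a(D)\ge\mu_{\beta_j+1}+\lambda>a_j+\lambda$.

(c) *For each admissible $Q\subseteq\bar C$ that violates (3) there is an exchange $(Q,D)$ with $|D|\le\beta(Q)$.*

If $\beta(Q)>r$, then $C_2(Q)=\emptyset$ and $D=C$ works. Otherwise start with $H=\{j_1,\dots,j_{\beta(Q)}\}$, and delete a lightest member of $H$ whenever the scan accepts an item. The acceptance test says that this item is no heavier than any current member of $H$, so if it lies in $H$ we choose it as the member to delete. At the end, $H$ is a set of $\beta(Q)-|C_2(Q)|$ heaviest members of $C$ and is disjoint from $C_2(Q)$. By (2), it contains $C_1(Q)\setminus C_2(Q)$. Hence $D=H\cup C_2(Q)$ has $\beta(Q)$ members and contains $C_1(Q)$. Since (3) fails,

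$$a(D)=\mu_{\beta(Q)-|C_2(Q)|}+a(C_2(Q))\ge a(Q)+\lambda.$$

*Necessity.* Suppose that (1) defines a facet. Applying (5) to the exchanges in (b) gives $\alpha_j\le\beta_j+1$ for all $j\in\bar C$. Applying it to those in (c) gives $\alpha(Q)<\beta(Q)$ for every admissible $Q$ that violates (3), so $\{j:\alpha_j=\beta_j+1\}$ is independent. Extend this set to a maximal independent set $S$. By integrality, $\alpha\le\alpha^S$. If $\alpha_j<\alpha^S_j$ for some $j$, then (a) forces $x_j=0$ throughout the facet. This is impossible, since a facet of $P$ lies in only one hyperplane. Thus $\alpha=\alpha^S$.

*Sufficiency.* Let $S$ be a maximal independent set and let $\alpha=\alpha^S$. By (a), (1) is valid. Choose one exchange for each $j\in N$.

- For $j\in C$, take $(\emptyset,\{j\})$.
- For $j\in S$, take the exchange in (b). Here $\alpha_j=\beta_j+1\ge|D|-1$.
- For $j\in\bar C\setminus S$, maximality gives an admissible $Q\subseteq S\cup\{j\}$ that violates (3), and $j\in Q$ because $S$ is independent. Take the exchange in (c). Here $\alpha(Q)=\beta(Q)-1\ge|D|-1$.

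By validity, all $n$ exchanges satisfy (5) with equality. With rows and columns in the order $C$, $S$, $\bar C\setminus S$, the corresponding points are the rows of

$$\begin{pmatrix}J-I&0&0\\ *&I&0\\ *&*&I\end{pmatrix},$$

where $J$ is the $r\times r$ matrix of ones. Since $r\ge2$, this matrix is nonsingular, so (1) defines a facet. □

When every GUB is a singleton, all sets are admissible and $C_2(Q)$ is always empty. This gives the following special case.

**Corollary 2** ([6]). *For a minimal cover $C$, the inequality (1) with nonnegative integer coefficients defines a facet of the 0–1 knapsack polytope if and only if $\alpha=\alpha^S$, where $S\subseteq\bar C$ is maximal subject to $a(Q)>\mu_{\beta(Q)}-\lambda$ for all nonempty $Q\subseteq S$.*

## 3. Examples

We first exhibit the points constructed in the proof, using an instance from [6].

**Example 1**

Let $a=(37,25,23,15,14,12,11,8,7,3)$ and $b=39$, with nontrivial GUBs $\{6,7\}$ and $\{9,10\}$. For $C=\{4,5,8,9\}$ we have $\lambda=5$, $\beta_1=3$, $\beta_2=\beta_3=1$ and $\beta_6=\beta_7=\beta_{10}=0$. The set $S=\{10\}$ is independent, since $C_2(S)=\{9\}$ and $3>7-5$. The proof gives the following exchanges.

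| $j$ | Fact | Brought in | Discarded | Support | Weight |
|---|---|---|---|---|---|
| 10 | (b) | 10 | 4, 9 | 5, 8, 10 | 25 |
| 1 | (c) | 1 | 4, 5, 8, 9 | 1 | 37 |
| 2 | (c) | 2, 10 | 4, 5, 9 | 2, 8, 10 | 36 |
| 3 | (c) | 3 | 4, 5 | 3, 8, 9 | 38 |
| 6 | (c) | 6, 10 | 4, 9 | 5, 6, 8, 10 | 37 |
| 7 | (c) | 7, 10 | 4, 9 | 5, 7, 8, 10 | 36 |

The sets brought in by the last five rows violate (3), so $S$ is maximal. These six supports and the four three-element subsets of $C$ give ten linearly independent points on the facet defined by

$$3x_1+x_2+x_3+x_4+x_5+x_8+x_9+x_{10}\le3.$$

**Example 2**

Two conventions taken from [6], integrality of $\alpha$ and the scan that selects $C_2(Q)$, are both needed.

First, facets with fractional lifting coefficients exist, as is known from [2]. For $a=(3,3,2,2,2)$, $b=4$, singleton GUBs and $C=\{1,2\}$, the inequality

$$x_1+x_2+\tfrac12(x_3+x_4+x_5)\le1$$

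is valid. It is tight at $\{1\}$, $\{2\}$ and the three pairs in $\{3,4,5\}$, so it defines a facet.

Second, (2) may have several solutions, and they are not always interchangeable. Let $a=(3,3,2,5,2)$ and $b=6$, with nontrivial GUBs $\{1,4\}$ and $\{2,5\}$, and let $C=\{1,2,3\}$. For $Q=\{4,5\}$ the scan gives $C_2(Q)=\emptyset$. Condition (3) for $\{4\}$, $\{5\}$ and $Q$ reads $5>4$, $2>1$ and $7>6$, respectively. So $Q$ is independent and

$$x_1+x_2+x_3+2x_4+x_5\le2$$

defines a facet. The set $\{1,2\}$ also solves (2), but it would turn (3) into the false statement $7>7$.
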